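# THE BEST EXPONENT IN THE ERROR ESTIMATE FOR THE CHEBYSHEV–HALLEY AND EULER FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the γ-condition with $\alpha\le 3-2\sqrt2$, the ratios $\rho_n$ of the errors of a Chebyshev–Halley iteration to those of its majorizing sequence satisfy $\rho_{n+1}\le\rho_n^p$. Han obtained $p=2$ for $0\le\lambda<\frac12$ and $p=3$ for $\frac12\le\lambda\le1$. For every $\lambda\in[0,1]$ and $0<\alpha<3-2\sqrt2$, we find the largest $p$ valid in all Banach spaces. It lies strictly between 2 and 3 when $\lambda<\frac12$. For the Euler iteration of order $k+1$ under Smale's condition, the largest exponent valid for all $\alpha\le3-2\sqrt2$ is $(4k+2)/(k+2)$, which stays below 4 however high the order.

*Key words:* Majorizing method, γ-Condition, Error estimate, Best exponent, Rooted trees.

## 1. Introduction

Suppose that $f$ maps an open subset $D$ of a Banach space into another Banach space. Two classical families of iterations for the equation $f(x)=0$ are studied here. The first is the Chebyshev–Halley family (see [2, 3, 8])

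$$x_{n+1}=x_n-\Big[I+\tfrac12H_f(x_n)\big(I-\lambda H_f(x_n)\big)^{-1}\Big]f'(x_n)^{-1}f(x_n),\qquad 0\le\lambda\le1, \tag{1.1}$$

where $H_f(x)=f'(x)^{-1}f''(x)f'(x)^{-1}f(x)$. The second is the Euler family (see [9])

$$x_{n+1}=x_n+u_1+\cdots+u_k,\qquad k\ge1, \tag{1.2}$$

where $x(\zeta)=x_n+\sum_{i\ge1}u_i\zeta^i$ solves $f(x(\zeta))=(1-\zeta)f(x_n)$. It has order $k+1$. The case $k=1$ is Newton's method, and both $k=2$ and $\lambda=0$ give Chebyshev's method.

The majorizing method compares $x_n\to x^*$ with a real sequence $t_n\uparrow r_1$ and shows that $\rho_n=\|x^*-x_n\|/(r_1-t_n)$ is at most 1. A finer estimate is

$$\|x^*-x_{n+1}\|\le(r_1-t_{n+1})\left(\frac{\|x^*-x_n\|}{r_1-t_n}\right)^p,\qquad\text{that is,}\quad \rho_{n+1}\le\rho_n^p. \tag{1.3}$$

It has no free constant, so any gain over the majorizing sequence is amplified at every later step.

For Newton's and Halley's methods, estimates of this kind hold with $p$ equal to the order (see [5, 10, 11]). For (1.1), Han [3] proved (1.3) with $p=3$ when $\lambda\ge\frac12$, but only with $p=2$ when $\lambda<\frac12$, although the order is still three. A similar difficulty occurs for the two-step Newton method in [4], where the cubic estimate carries an extra factor and an extra hypothesis. This raises the question whether the break at Halley's method belongs to the proof or to the iteration, and what the true exponent is. We have not found this question in the literature.

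We show that the break is real and that the exponent is continuous across it. In the notation of Section 2, under the γ-condition with $\alpha<3-2\sqrt2$, the best exponent over all Banach spaces for $0\le\lambda\le\frac12$ is

$$2+\frac1{1+(1-2\lambda)\theta},\qquad \theta=\frac{1-\gamma r_2}{1-\gamma r_1}.$$

For (1.2) under Smale's condition, the best exponent independent of $\alpha\le3-2\sqrt2$ is a ratio of consecutive Catalan numbers: $2,\frac52,\frac{14}5,3,\dots$ for the orders $2,3,4,5,\dots$.

## 2. Majorizing Function

Fix $\beta,\gamma>0$ with $\alpha=\beta\gamma\le3-2\sqrt2$. Let $r_1\le r_2$ be the zeros of

$$h(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t}.$$

Since $(1-\gamma r_1)(1-\gamma r_2)=\frac12$, we have $1/\theta=2(1-\gamma r_1)^2$. Thus $\theta$ increases from $\frac12$ to 1 as $\alpha$ increases from 0 to $3-2\sqrt2$.

**Definition 1.** *Let $f'(x_0)$ be invertible and $\|f'(x_0)^{-1}f(x_0)\|\le\beta$. The γ-condition holds if $\|f'(x_0)^{-1}f''(x_0)\|\le2\gamma$, and $f$ is of class $C^3$ on the ball $\|x-x_0\|\le(1-1/\sqrt2)/\gamma$ with*

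$$\|f'(x_0)^{-1}f'''(x)\|\le h'''(\|x-x_0\|)=\frac{6\gamma^2}{(1-\gamma\|x-x_0\|)^4}.$$

*Smale's condition [7] holds if $f$ equals its Taylor series for $\|x-x_0\|<1/\gamma$ and $\|f'(x_0)^{-1}f^{(j)}(x_0)\|\le j!\,\gamma^{j-1}$ for $j\ge2$.*

Smale's condition implies the γ-condition. In [3, (2.4)] the denominator is printed with the power 3, but the bound used in the proofs there is $h'''$.

Let $\{t_n\}$ be obtained by applying the iteration in question to $h$, starting at $t_0=0$.

**Definition 2.** *For given $\beta,\gamma$, an exponent $p>0$ is admissible for* (1.1) *if* (1.3) *holds for all $n$, all Banach spaces and all $f$ satisfying the γ-condition. For* (1.2) *the definition is the same, with Smale's condition.*

Where $h'(t)<0$, put $c_j(t)=h^{(j)}(t)/(j!\,|h'(t)|)$ and $\kappa(t)=2(1-\gamma t)^2-1$. Direct computation gives

$$c_{j+1}=\kappa c_2c_j\quad(j\ge2),\qquad 1+\kappa(t_n)\ge1+\kappa(r_1)=1/\theta. \tag{2.1}$$

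Unless stated otherwise, $c_j$ and $\kappa$ are evaluated at $t_n$. Write $e_n=x^*-x_n$, $\varepsilon_n=r_1-t_n$ and

$$u=-f'(x_n)^{-1}f(x_n),\qquad B_j=-\frac1{j!}f'(x_n)^{-1}f^{(j)}(x_n),\qquad U=\frac{h(t_n)}{|h'(t_n)|}.$$

We use the known convergence theorems in the following form. For (1.1) under the γ-condition ([3, Lemma 5 and Theorem 4.1]), and for (1.2) under Smale's condition (see [9]), $t_n$ increases strictly to $r_1$, and $x_n$ is well defined and converges to a zero $x^*$. Moreover,

$$\begin{gathered}\|x_n-x_0\|\le t_n,\qquad \|e_n\|\le\varepsilon_n,\qquad \|f'(x_n)^{-1}f'(x_0)\|\le1/|h'(t_n)|,\\ \|u\|\le U,\qquad \|B_j\|\le c_j,\end{gathered} \tag{2.2}$$

with $j=2$ in the first case and all $j\ge2$ in the second. For (1.2), these bounds also follow by induction from the following formulas, which have no negative coefficients:

$$u_1=u,\qquad u_i=\sum_{j\ge2}\ \sum_{i_1+\dots+i_j=i}B_j(u_{i_1},\dots,u_{i_j})\quad(i\ge2), \tag{2.3}$$

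$$f(x_{n+1})=\sum_{j\ge2}\ \sum_{\substack{i_1,\dots,i_j\le k\\ i_1+\dots+i_j>k}}\frac1{j!}f^{(j)}(x_n)(u_{i_1},\dots,u_{i_j}).$$

Within one step we drop the index $n$ from $e_n,\varepsilon_n,\rho_n$. Let $q=e-u$ and $Q=\varepsilon-U=\sum_{j\ge2}c_j\varepsilon^j$. Taylor's formula at $x_n$ with integral remainder, the monotonicity of $h'''$, and (2.1)–(2.2) give

$$q=B_2(e,e)+\xi,\qquad \|\xi\|\le\rho^3\sum_{j\ge3}c_j\varepsilon^j=\rho^3\kappa c_2\varepsilon Q,\qquad \|q\|\le\rho^2Q. \tag{2.4}$$

Hence $y=\|u\|/\varepsilon$ and $Y=U/\varepsilon$ satisfy

$$0\le y\le Y\le1,\qquad y\le\rho+\rho^2(1-Y). \tag{2.5}$$

These inequalities allow $y>\rho Y$, so the Newton step need not shrink in proportion to the error. The next lemma controls the resulting loss.

**Lemma 1.** *Let $\Phi(y,\rho)=\sum_{K=2}^dw_Ky^{d-K}\rho^K$ with $w_K\ge0$ and $w_d>0$. Suppose that $0<p\le4$ and $\sum(K-p)w_K\ge0$. If $0\le\rho\le1$ and* (2.5) *holds, then $\Phi(y,\rho)\le\rho^p\,\Phi(Y,1)$.*

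*Proof.* We may assume $0<\rho<1$. Since $y\le Y$, it suffices to bound $\psi(y)=\Phi(y,\rho)/\Phi(y,1)$ by $\rho^p$. This quotient is the mean of $\rho^K$ for the weights $w_Ky^{d-K}$. For the same weights, $y\psi'(y)$ is the covariance of $d-K$ and $\rho^K$. Both decrease in $K$, so $\psi$ is nondecreasing.

Write $\rho=(1-s)/(1+s)$ with $0<s<1$. By (2.5),

$$y\le\frac{\rho(1+\rho)}{1+\rho^2}\le\frac{2\rho}{1+\rho}=1-s.$$

The inequality $\psi(1-s)\le\rho^p$ is equivalent to

$$\sum_Kw_K\big[(1-s)^{p-K}-(1+s)^{p-K}\big]\ge0. \tag{2.6}$$

The bracket equals $(K-p)J(K-p)$, where $J(z)=\int_{1-s}^{1+s}x^{-z-1}dx$. The function $J$ is convex and $J(-2)=J(-1)=2s$. So $J\le2s$ on $[-2,-1]$, and $J$ is nondecreasing on $[-1,\infty)$. It follows that $zJ(z)\ge zJ(0)$ for all $z\ge-2$. As $K-p\ge-2$, the sum in (2.6) is at least $J(0)\sum(K-p)w_K\ge0$. ∎

## 3. Upper Estimates

Put

$$p(\lambda,\alpha)=\begin{cases}2+\dfrac1{1+(1-2\lambda)\theta},&0\le\lambda\le\frac12,\\[2mm] 3,&\frac12\le\lambda\le1,\end{cases}\qquad\quad p_k=\frac{C_{k+1}}{C_k}=\frac{4k+2}{k+2},$$

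where $C_k=\frac1{k+1}\binom{2k}k$ is the Catalan number.

**Lemma 2.** *The exponent $p(\lambda,\alpha)$ is admissible for* (1.1).

*Proof.* Since $H_f(x_n)=2B_2(u,\cdot)$, the iteration reads

$$x_{n+1}=x_n+u+v,\qquad \big(I-2\lambda B_2(u,\cdot)\big)v=B_2(u,u). \tag{3.1}$$

Here $\|2B_2(u,\cdot)\|\le2c_2U\le2c_2\varepsilon(1-c_2\varepsilon)\le\frac12$. From $e_{n+1}=q-v$ and (2.4) we obtain a compact form of [3, (4.9)]:

$$\big(I-2\lambda B_2(u,\cdot)\big)e_{n+1}=\xi+B_2\big(e+(1-2\lambda)u,\ q\big). \tag{3.2}$$

For $h$ itself this becomes

$$(1-2\lambda c_2U)\,\varepsilon_{n+1}=c_2\varepsilon Q\,\big[1+\kappa+(1-2\lambda)Y\big]. \tag{3.3}$$

If $\lambda\le\frac12$, taking norms in (3.2) gives

$$(1-2\lambda c_2U)\,\|e_{n+1}\|\le c_2\varepsilon Q\,\big[(1+\kappa)\rho^3+(1-2\lambda)y\rho^2\big].$$

Apply Lemma 1 with $d=3$, $w_3=1+\kappa$ and $w_2=1-2\lambda$. Its hypothesis holds because the weighted mean of $K$ is $2+1/(1+w_2/w_3)$, which is at least $p(\lambda,\alpha)$ by (2.1).

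If $\lambda\ge\frac12$, which is Han's cubic case, write $e+(1-2\lambda)u=(2-2\lambda)e+(2\lambda-1)q$. Every term on the right of (3.2) is then bounded by $\rho^3$ times its value for $h$. ∎

The Euler family requires a counting lemma.

**Lemma 3.** *Let $l\ge0$ and $1\le s_1<\dots<s_l\le k-1$ be integers. Among the integer sequences $0=b_0\le b_1\le\dots\le b_l$ with $b_i\le s_i$ for $i\ge1$, the average of $k+1-b_l$ is at least $p_k$.*

*Proof.* First let $s_i=i$ for $i=1,\dots,s$. The number of sequences ending at $b\in[0,s]$ is the ballot number

$$W_s(b)=\frac{s+1-b}{s+1}\binom{s+b}b,$$

and $\sum_bW_s(b)=C_{s+1}$. For $s=k-1$, a sequence ending at $b$ has $k+1-b$ extensions by a term $b_k\le k$. So the average in this case is exactly $C_{k+1}/C_k$.

Call a function $g\ge0$ *$s$-decreasing* if it is supported in $\{0,\dots,s\}$ and $g/W_s$ is nonincreasing there. The quotient

$$\frac{W_s(b)}{W_{s+1}(b)}=\frac{(s+2)(s+1-b)}{(s+2-b)(s+1+b)}$$

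decreases on $[0,s+1]$. Hence an $s$-decreasing function is $s'$-decreasing for every $s'\ge s$.

Moreover, $W_{s'}$ is the sequence of partial sums of $W_{s'-1}$, cut off after $b=s'$. Monotonicity of a quotient passes to the quotient of the partial sums. So if $g$ is $s$-decreasing and $s'>s$, the partial sums of $g$, cut off after $s'$, form an $s'$-decreasing function.

Starting from $W_0$ and applying this with $s'=s_1,\dots,s_l$, we find that the number of given sequences with $b_l=b$ is a $(k-1)$-decreasing function of $b$. The mean of $b$ for these weights is therefore at most its mean for $W_{k-1}$. ∎

From now on a *tree* is a finite rooted plane tree in which each internal vertex has at least two children. We write $|T|$ for the number of leaves of $T$.

**Lemma 4.** *The exponent $p_k$ is admissible for* (1.2).

*Proof.* By (2.3), $u_i$ is the sum over all trees with $i$ leaves, evaluated with $u$ at the leaves and $B_j$ at the vertices with $j$ children. Also

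$$e=u+\sum_{j\ge2}B_j(e,\dots,e). \tag{3.4}$$

Start with the expression $e$, and in each term repeatedly substitute (3.4) for the leftmost $e$. Stop working on a term when it contains no $e$, or when it has more than $k$ leaves, counting both $u$ and $e$. This takes at most $2k$ rounds, and all sums converge absolutely by (2.2). The terms without $e$ are the trees with at most $k$ leaves, each occurring once. Their sum is $x_{n+1}-x_n$, so the remaining terms add up to $e_{n+1}$.

Consider a remaining term in which $B_{j_1},\dots,B_{j_{l+1}}$ were introduced in this order. Put $s_i=\sum_{m\le i}(j_m-1)$, so that $s_1<\dots<s_l<k\le s_{l+1}$. Let $b_i$ be the number of $u$'s introduced before $B_{j_{i+1}}$. For fixed $j_1,\dots,j_{l+1}$, the terms correspond bijectively to the sequences of Lemma 3.

Such a term contains $b_l$ copies of $u$ and at least $K=k+1-b_l\ge2$ copies of $e$. Its norm is at most

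$$c_{j_1}\cdots c_{j_{l+1}}\,\varepsilon^{s_{l+1}+1}\,y^{k+1-K}\rho^K.$$

For $h$ we have $y=Y$ and $\rho=1$, and this is the exact value of the term. Summing gives $\|e_{n+1}\|\le\Phi(y,\rho)$ and $\varepsilon_{n+1}=\Phi(Y,1)$, with $\Phi$ as in Lemma 1 and $d=k+1$. Lemma 3 gives $\sum(K-p_k)w_K\ge0$. Since $p_k<4$, Lemma 1 applies. ∎

## 4. Extremal Operators

In this section $\gamma=1$ and $\beta=\alpha<3-2\sqrt2$. Other values of $\gamma$ are covered by passing to $f(\gamma x)/\gamma$, which leaves $\rho_n$ unchanged.

Call a real Banach space a *tree space* if it is equipped with a vector $a$ and $j$-linear maps $M_j$ into itself ($j\ge2$), all of norm at most 1. Its operator

$$f(x)=\beta a-x+\sum_{j\ge2}M_j(x,\dots,x)$$

satisfies Smale's condition at $x_0=0$. A *morphism* is a linear contraction between tree spaces that preserves $a$ and all $M_j$. It carries iterates to iterates, because the corrections are the unique solutions of linear equations that it preserves. Hence it also carries $x^*$ to $x^*$.

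Let $X$ be the $\ell^1$ space with the trees as basis. Take for $a$ the tree with one vertex, and let $M_j$ join $j$ trees under a new root. The sum of the coordinates is a morphism onto $\mathbb R$, whose operator is $h$. In $X$ we have $x^*=\sum_T\beta^{|T|}T$. This series converges for slightly larger $\beta$, so $\sum_T\beta^{|T|}|T|^m<\infty$ for every $m$. For a function $N$ on trees we write $\langle N,x\rangle=\sum_TN(T)x(T)$. A *subtree* always consists of a vertex and all its descendants.

The *Strahler number* of $a$ is 0. For any other tree it is the largest Strahler number of the subtrees at the children of the root, increased by 1 if that maximum occurs more than once. Its connection with Newton's method is known from [1, 6], and the next lemma adapts that idea.

**Lemma 5.** *For the iteration* (1.1) *in $X$, we have $0\le x_n\le x^*$ coordinatewise, and $x_n$ is supported on trees of Strahler number at most $2n$.*

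*Proof.* Let $X_m$ be the closed span of the trees of Strahler number at most $m$. Assume that $0\le x_n\in X_{2n}$ and $f(x_n)\ge0$, as is true for $n=0$.

The operator $I+f'(x_n)$ is positive, has norm less than 1, and preserves $X_m$ for $m>2n$. Since $f(x_n)\in X_{2n+1}$, the Neumann series gives $0\le u\in X_{2n+1}$. Then $B_2(u,\cdot)$ is positive and preserves $X_{2n+2}$, so (3.1) gives $0\le v\in X_{2n+2}$. Finally,

$$f(x_{n+1})=(1-\lambda)f''(x_n)(u,v)+\tfrac12f''(x_n)(v,v)+\sum_{j\ge3}\frac1{j!}f^{(j)}(x_n)(u+v)^j\ge0.$$

The induction is complete, and it shows that $x_n$ increases to $x^*$. ∎

Thus $\rho_n=1$ for all $n$ in $X$. We shall change the norm so that $e_n$ shrinks while $e_{n+1}$ shrinks as little as possible.

A *pattern* $\Gamma$ is a tree in which $K(\Gamma)\ge0$ leaves are designated as holes. For a probability vector $\nu\in X$, let $\Gamma[\nu]$ be the result of evaluating $\Gamma$ by the maps $M_j$, with $\nu$ in the holes and $a$ at the other leaves. It is the distribution of the tree obtained by grafting independent $\nu$-distributed trees into the holes.

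**Lemma 6.** *Let $\nu,\nu'\in X$ be probability vectors with $\sum|T|\nu'(T)<\infty$. Suppose that a function $N\ge1$ on trees satisfies*

$$\langle N,\Gamma[\nu]\rangle\ge K(\Gamma)\ \text{ for every pattern }\Gamma,\qquad \langle N,\nu'\rangle<p.$$

*Then some morphism $\pi$ from $X$ to a tree space satisfies $\|\pi\nu'\|>\|\pi\nu\|^p$.*

*Proof.* Choose $\eta>0$ small and $m$ large, so that $\tilde N(T)=N(T)+\eta+|T|\,\mathbf 1_{\{|T|>m\}}$ still satisfies $\langle\tilde N,\nu'\rangle<p$. For $0<\tau<1$ put $\varphi(T)=\tau^{\tilde N(T)}$. By monotone convergence, for every probability vector $\mu$,

$$\frac{1-\langle\varphi,\mu\rangle}{1-\tau}\to\langle\tilde N,\mu\rangle\qquad(\tau\uparrow1).$$

Only finitely many patterns have at most $m$ leaves, and each satisfies $\langle\tilde N,\Gamma[\nu]\rangle>K(\Gamma)$. We can therefore fix $\tau$ so close to 1 that

$$\langle\varphi,\nu'\rangle>\tau^p,\qquad 0\le\langle\varphi,\Gamma[\nu]\rangle\le\tau^{K(\Gamma)} \tag{4.1}$$

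for these patterns. For any other pattern, $\tilde N(T)\ge|T|\ge K(\Gamma)$ on the support of $\Gamma[\nu]$. So (4.1) holds for all patterns.

Following the usual way of renorming a Banach algebra, define the seminorm

$$\|x\|_*=\inf\Big\{\sum_i|\alpha_i|\,\tau^{K(\Gamma_i)}:\ x=\sum_i\alpha_i\Gamma_i[\nu],\ \ \sum_i|\alpha_i|<\infty\Big\}.$$

Patterns without holes give $\|x\|_*\le\|x\|$, and the single hole gives $\|\nu\|_*\le\tau$. Joining patterns adds their numbers of holes, so each $M_j$ has norm at most 1 for $\|\cdot\|_*$. By (4.1), $|\langle\varphi,x\rangle|\le\|x\|_*$, and hence $\|\nu'\|_*>\tau^p\ge\|\nu\|_*^p$. Factor out the null space of the seminorm, complete, and let $\pi$ be the natural map. ∎

**Lemma 7.** *If $0\le\lambda<\frac12$, no $p>p(\lambda,\alpha)$ is admissible for* (1.1).

*Proof.* In this proof $c_j=c_j(r_1)$, which is finite because $\alpha<3-2\sqrt2$. By (3.3), $\varepsilon_{n+1}/\varepsilon_n^3\to c_3+(2-2\lambda)c_2^2$. By (2.1), $c_3+c_2^2=c_2^2/\theta$. Hence we can fix $n$ with

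$$2+(c_3+c_2^2)\frac{\varepsilon_n^3}{\varepsilon_{n+1}}<p, \tag{4.2}$$

since the left side tends to $p(\lambda,\alpha)$. By Lemma 5, $\nu=e_n/\varepsilon_n$ and $\nu'=e_{n+1}/\varepsilon_{n+1}$ are probability vectors in $X$, and both are bounded by multiples of $x^*$.

Call a vertex *marked* if its subtree is the complete binary tree of height $2n+3$. No marked vertex is an ancestor of another. A tree with a marked vertex has Strahler number at least $2n+3$. By Lemma 5, $e_n$ and $e_{n+1}$ agree with $x^*$ on all such trees.

Consider the following counts in a tree:

- $N_1$ is the number of marked vertices.
- $N_2$ is the number of unordered pairs of marked vertices.
- $N_3$ is the number of triples of marked vertices lying in three different branches at their last common ancestor.
- $N_4$ is the number of quadruples of marked vertices lying two in one branch and two in another at their last common ancestor.

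The numbers $\omega_i=\langle N_i,x^*\rangle$ are finite and positive. Decomposition at the root gives

$$\omega_2=\sum_{j\ge2}\Big[jr_1^{j-1}\omega_2+\binom j2r_1^{j-2}\omega_1^2\Big]=\big(1+h'(r_1)\big)\omega_2+\tfrac12h''(r_1)\,\omega_1^2.$$

The same equation holds for $\omega_3$ with last term $\frac16h'''(r_1)\omega_1^3$, and for $\omega_4$ with last term $\frac12h''(r_1)\omega_2^2$. Therefore

$$\omega_2=c_2\omega_1^2,\qquad\omega_3=c_3\omega_1^3,\qquad\omega_4=c_2^3\omega_1^4.$$

Define

$$N=2+\frac{\varepsilon_n^3}{\omega_1^3}N_3+\frac{\varepsilon_n^3}{\omega_1^2\omega_2}N_4.$$

Then $\langle N,\nu'\rangle$ is the left side of (4.2).

Now take a pattern $\Gamma$ with $K$ holes. In each grafted tree, the means of $N_1$ and $N_2$ are $\omega_1/\varepsilon_n$ and $\omega_2/\varepsilon_n$. Any three holes lie in either three or two branches at their last common ancestor.

In the first case, choose one marked vertex in each of the three grafts. These triples contribute $\omega_1^3/\varepsilon_n^3$ to the mean of $N_3$. In the second case, choose one marked vertex in each of the two grafts sharing a branch, and a pair in the third graft. These quadruples contribute $\omega_1^2\omega_2/\varepsilon_n^3$ to the mean of $N_4$.

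In both cases the contribution to the mean of $N$ is 1. Different triples of holes produce different sets of marked vertices, so

$$\langle N,\Gamma[\nu]\rangle\ge2+\binom K3\ge K.$$

Lemma 6 now gives a tree space in which $\rho_{n+1}=\|\pi\nu'\|>\|\pi\nu\|^p=\rho_n^p$. ∎

**Lemma 8.** *If $p>p_k$, then $p$ is not admissible for* (1.2) *when $\alpha<3-2\sqrt2$ is sufficiently close to $3-2\sqrt2$.*

*Proof.* We first show that the iterates in $X$ have the form $x_n=\sum_{T\in A_n}\beta^{|T|}T$, where the set $A_n$ is closed under taking subtrees. This holds with $A_0=\emptyset$.

Given $A_n$, call a tree *minimal* if it is outside $A_n$ but all its proper subtrees are in $A_n$. Let $L(T)$ count the vertices of $T$ whose subtrees are minimal. Put $x(\zeta)=\sum_T\zeta^{L(T)}\beta^{|T|}T$ for $|\zeta|\le1$. The count $L$ is additive over the branches at the root, except on minimal trees, where it equals 1. Hence $x(0)=x_n$ and

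$$f(x(\zeta))=(1-\zeta)\sum_{T\text{ minimal}}\beta^{|T|}T=(1-\zeta)f(x_n).$$

So $u_i=\sum_{L(T)=i}\beta^{|T|}T$, and we may take $A_{n+1}=\{T:L(T)\le k\}$.

The coordinates of $u_i$ add up to $a_iU^i$. Here $a_i=a_i(t_n)$ is the sum, over trees with $i$ leaves, of the product of the factors $c_j$ at the internal vertices.

Fix $n$ and let $X'=\ell^1(A_n\cup\{*\})$. Put $\pi T=T$ for $T\in A_n$, and $\pi T=(-1)^{L(T)}*$ otherwise. Give $X'$ the distinguished vector $\pi a$. On basis vectors, define $M_j'=\pi M_j$ if all arguments lie in $A_n$, and $M_j'=*$ otherwise. Then $X'$ is a tree space and $\pi$ is a morphism. In $X'$,

$$\rho_n=\frac{\big|\sum_{i\ge1}a_i(-U)^i\big|}{\sum_{i\ge1}a_iU^i},\qquad \rho_{n+1}=\frac{\big|\sum_{i>k}a_i(-U)^i\big|}{\sum_{i>k}a_iU^i}.$$

Carry out this construction for each $n$ and let $n\to\infty$. Then $U\to0$ and $a_i(t_n)\uparrow a_i(r_1)$. The series with coefficients $a_i(r_1)$ has a positive radius of convergence, since $h'(r_1)\ne0$. Therefore

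$$\rho_n=1-2a_2U+O(U^2),\qquad \rho_{n+1}=1-2\frac{a_{k+2}}{a_{k+1}}U+O(U^2).$$

Every admissible exponent is thus at most $a_{k+2}/(a_2a_{k+1})$, evaluated at $r_1$.

By (2.1), $c_j=\kappa^{j-2}c_2^{j-1}$. Hence $a_i/c_2^{i-1}$ is a polynomial in $\kappa$ whose constant term is $C_{i-1}$, the number of binary trees with $i$ leaves. As $\alpha\uparrow3-2\sqrt2$, we have $\kappa(r_1)\to0$, and the bound tends to $C_{k+1}/C_k$. ∎

## 5. Main Theorems

**Theorem 5.1.** *Let $f$ satisfy the γ-condition with $\alpha\le3-2\sqrt2$, and let $0\le\lambda\le1$. Then the iteration* (1.1) *satisfies*

$$\|x^*-x_{n+1}\|\le(r_1-t_{n+1})\left(\frac{\|x^*-x_n\|}{r_1-t_n}\right)^{p(\lambda,\alpha)},\qquad n=0,1,\dots.$$

*If $\alpha<3-2\sqrt2$ or $\lambda\ge\frac12$, no larger exponent is admissible, even among operators satisfying Smale's condition. For $\lambda\le\frac12$, the largest exponent admissible for all $\alpha\le3-2\sqrt2$ is*

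$$2+\frac1{2(1-\lambda)}.$$

*Proof.* The estimate is Lemma 2, and its sharpness for $\lambda<\frac12$ is Lemma 7. For $\lambda\ge\frac12$, keep $h$ fixed and take $f(x)=b-x+\gamma x^2/(1-\gamma x)$, $x_0=0$, with $b\downarrow0$. Then $e_0\sim b$, and (3.2) gives $e_1\sim(3-2\lambda)\gamma^2b^3$. This excludes $p>3$. The last assertion follows because $\theta\uparrow1$ as $\alpha\uparrow3-2\sqrt2$. ∎

In particular, for each $\alpha<3-2\sqrt2$ and $\lambda\in[0,1]$, the cubic estimate holds throughout the class if and only if $\lambda\ge\frac12$. For Chebyshev's method, the best exponent decreases from $\frac83$ to $\frac52$ as $\alpha$ runs through $(0,3-2\sqrt2)$.

The number $1+(1-2\lambda)\theta$ already occurs in the proof of [3, Lemma 3], as the maximum of a correction factor in the scalar error formula, where it is bounded by $2(1-\lambda)$. So the two losses that appear in [3] below $\lambda=\frac12$, one in a constant and one in an exponent, are governed by the same quantity.

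Lemmas 4 and 8 give the corresponding result for every order.

**Theorem 5.2.** *Let $f$ satisfy Smale's condition with $\alpha\le3-2\sqrt2$, and let $k\ge1$. Then the Euler iteration* (1.2) *of order $k+1$ satisfies*

$$\|x^*-x_{n+1}\|\le(r_1-t_{n+1})\left(\frac{\|x^*-x_n\|}{r_1-t_n}\right)^{\frac{4k+2}{k+2}},\qquad n=0,1,\dots,$$

*and $(4k+2)/(k+2)$ is the largest exponent admissible for all $\alpha\le3-2\sqrt2$.*

Both theorems yield computable bounds.

**Corollary 5.3.** *Under the hypotheses of either theorem, with $p=p(\lambda,\alpha)$ or $p=p_k$ respectively,*

$$\|x^*-x_{n+1}\|\le(r_1-t_{n+1})\left(\frac{\|x_{n+1}-x_n\|}{t_{n+1}-t_n}\right)^p.$$

*Proof.* Since $\rho_{n+1}\le\rho_n$, the triangle inequality gives $\varepsilon_n\rho_n\le\|x_{n+1}-x_n\|+\varepsilon_{n+1}\rho_n$. Hence $\rho_n\le\|x_{n+1}-x_n\|/(t_{n+1}-t_n)$, and (1.3) applies. ∎

The sharpness statements concern (1.3) over the class of all Banach spaces. We have not determined the best exponents in Hilbert space or in a fixed dimension, for (1.1) with $\lambda<\frac12$ at the single value $\alpha=3-2\sqrt2$, or for (1.2) with $k\ge3$ at a fixed $\alpha$.

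## References

[1] J. Esparza, S. Kiefer, M. Luttenberger, Newtonian program analysis, *J. ACM*, **57** (2010), Article 33.

[2] J.M. Gutiérrez, M.A. Hernández, A family of Chebyshev–Halley type methods in Banach spaces, *Bull. Austral. Math. Soc.*, **55** (1997), 113–130.

[3] D. Han, The convergence on a family of iterations with cubic order, *J. Comput. Math.*, **19** (2001), 467–474.

[4] Y. Ling, J. Liang, Semilocal convergence analysis for two-step Newton method under generalized Lipschitz conditions in Banach spaces, arXiv:1810.12533.

[5] Y. Ling, X. Xu, Semilocal convergence behavior of Halley's method using Kantorovich's majorants principle, arXiv:1212.0719.

[6] C. Pivoteau, B. Salvy, M. Soria, Algorithms for combinatorial structures: well-founded systems and Newton iterations, *J. Combin. Theory Ser. A*, **119** (2012), 1711–1773.

[7] S. Smale, Newton's method estimates from data at one point, in *The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics*, Springer, 1986, 185–196.

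[8] X. Wang, C. Li, On the united theory of the family of Euler–Halley type methods with cubical convergence in Banach spaces, *J. Comput. Math.*, **21** (2003), 195–200.

[9] X. Wang, S. Zheng, D. Han, Convergence on Euler series, the iterations of Euler and Halley families, *Acta Math. Sinica*, **33** (1990), 721–738.

[10] T. Yamamoto, A method for finding sharp error bounds for Newton's method under the Kantorovich assumptions, *Numer. Math.*, **49** (1986), 203–220.

[11] T. Yamamoto, On the method of tangent hyperbolas in Banach spaces, *J. Comput. Appl. Math.*, **21** (1988), 75–86.
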